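# A short proof of the ASPEQ approximation theorem, with a corrected stopping test

Claude

*Autonomous unpublished manuscript*

**Keywords:** Game theory; Repeated games; Subgame-perfect equilibria; Self-generation; Automaton

**Abstract.** The ASPEQ algorithm of Burkov and Chaib-draa computes approximate subgame-perfect equilibria of a discounted repeated game with a finite stage-game and perfect monitoring. Their main theorem states that the algorithm terminates, that its output is nonempty, and that every payoff profile in the output is approximately attained by a finite automaton from which no player gains much by deviating. In this paper, we give a short proof of this theorem, in which one telescoping sum replaces the separate analyses of equilibrium graphs and deviation graphs. As in the original, the finite optimization subproblems are taken to be solved exactly. We correct a misprinted constraint, and we make the stopping test examine a whole hypercube rather than only its origin. With the printed test, we prove the payoff guarantee for the origins and show that it can fail at other points.

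## 1. Introduction

Repeated games model agents who meet many times and can react to each other's past conduct. When future payoffs are discounted, the usual solution concept is subgame-perfect equilibrium (SPE), and the usual tool is self-generation: present behavior is enforced by promises that are themselves equilibrium payoffs [1], with deviations answered by the worst such promise [2].

Several lines of work make this description effective. Judd et al. [3] approximate equilibrium payoffs by convex polytopes, for pure actions. Kalai and Stanford [4] approximate any given SPE by a finite automaton that is an approximate SPE. Berg and Schoenmakers [5] construct mixed equilibria from self-supporting sets. Gan and Majumdar [6] use approximate fixed points on a grid to compute correlated equilibria of stochastic games.

Burkov and Chaib-draa [7], building on their earlier paper [8], proposed an algorithm called ASPEQ that allows mixed actions and needs no correlating device. Their main theorem [7, Theorem 3] rests on six lemmas. Most of the work lies in two of them, which represent equilibrium play and deviating play by graphs consisting of a path and a cycle, and then chain inequalities along each part. We know of no proof of the theorem other than theirs.

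In this paper, we prove the theorem without describing the play of either a conforming or a deviating player. We label each automaton state by the origin of its hypercube and sum the one-period errors of these labels. The sum telescopes, and it gives both payoff estimates at once. This device is standard: it underlies residual bounds in dynamic programming [9] and potential-based reward shaping [10]. Our contribution is to apply it directly to the constraints of ASPEQ. The ideas of tracking a stage-game equilibrium and of counting hypercubes come from [7], and we prove both steps in full.

Two corrections to the printed algorithm are needed. One is a misprint in a constraint (Section 4.2). The other concerns the stopping test (Section 4.3). With the test as printed, the payoff guarantee holds for the origins of the hypercubes but can fail at their other points, so we treat both the printed test and the corrected one.

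## 2. Example and motivation

Consider the prisoner's dilemma in which mutual cooperation pays 2, mutual defection pays 0, and a lone defector receives 3 while the other player receives $-1$. The grim trigger automaton has a cooperation state, which we label 2, and a punishment state, which we label 0. Fix a player, let $x^t$ be the label at period $t$, and let $\gamma$ be the discount factor. Define the error of period $t$ as

$$(1-\gamma)\,(\text{payoff at period } t)+\gamma x^{t+1}-x^t .$$

The discounted sum of these errors is the player's discounted average payoff minus $x^0$, because all other labels cancel.

Against a conforming opponent, the error is $0$ when the player conforms. It is $1-3\gamma$ for a deviation in the cooperation state, and $-(1-\gamma)$ for a deviation in the punishment state. Hence, for $\gamma\ge 1/3$, conforming earns exactly $x^0$ and no strategy earns more. We did not need to know when or how often the player deviates.

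In the automata built by ASPEQ, the labels are only accurate up to the side length of a hypercube. The same computation then gives an approximate equilibrium.

## 3. Definitions

**Stage-games.** There is a finite set $N$ of $n$ players. Player $i$ has a finite action set $A_i$ and a payoff function $r_i$ on $A=\times_j A_j$, extended to mixed action profiles by expectation. As in [7], we add a constant so that all payoffs are positive. We write $\underline r$ and $\bar r$ for the smallest and largest payoffs.

We use Nash's theorem [11]: every finite stage-game has a mixed action profile $\alpha$ such that $r_i(a_i,\alpha_{-i})\le r_i(\alpha)$ for all $i$ and $a_i$, with equality whenever $\alpha_i(a_i)>0$.

**Repeated games.** The stage-game is played at periods $t=0,1,\dots$, and realized actions are observed. A strategy maps histories to mixed actions, and the players randomize independently. For $\gamma\in[0,1)$, the payoff of a strategy profile $\sigma$ is

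$$u_i(\sigma)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r_i(a^t).$$

The profile is a *subgame-perfect $\epsilon$-equilibrium* if, in every subgame, no player can gain more than $\epsilon$ by changing strategy.

**Strategy profile automata.** An automaton has a set of states, an initial state, a decision function $f$ and a transition function $\tau$. In state $q$, the players use the mixed action profile $f(q)$. If the outcome is $a$, the next state is $\tau(q,a)$.

**Hypercubes.** A hypercube with origin $o^c\in\mathbb R^n$ and side length $l$ is the closed set $c=\times_i c_i$, where $c_i=[o^c_i,o^c_i+l]$. For a nonempty finite set $C$ of hypercubes with a common side length, we write $W$ for their union and put $\underline w_i=\min_{c\in C}o^c_i$.

## 4. Solving repeated games

Sections 4.1–4.3 restate Algorithms 1–3 of [7], for any number of players. All ties are broken by a fixed rule. Section 4.4 contains the proof.

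### 4.1. The main procedure of ASPEQ

Initially, $C$ consists of the single hypercube $[\underline r,\bar r]^n$. Each iteration has two steps.

1. Examine the hypercubes $c\in C$ in turn. Withdraw $c$ if CubeSupported fails for $c$ and the current set $C$.
2. If nothing was withdrawn, apply CubeCompleted to every $c\in C$. If all of them pass, return $C$. Otherwise, split each into $2^n$ hypercubes of side $l/2$.

In [7], the calls to CubeCompleted are interleaved with Step 1. Their answers are used only when nothing was withdrawn, so postponing them changes neither the successive sets $C$ nor the output.

### 4.2. The CubeSupported procedure

Given $c\in C$, the procedure searches for a hypercube $\tilde c\in C$, a mixed action profile $\alpha$, and continuation promises $w'_i(a_i)\in\mathbb R$. With

$$w_i(a_i)=(1-\gamma)\,r_i(a_i,\alpha_{-i})+\gamma\, w'_i(a_i), \tag{1}$$

every action $a_i$ of every player $i$ must satisfy one of two conditions:

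- **(S1)** $w_i(a_i)\in c_i$ and $w'_i(a_i)\in\tilde c_i$;
- **(S0)** $\alpha_i(a_i)=0$, $\;0\le w_i(a_i)\le o^c_i$, and $\underline w_i\le w'_i(a_i)\le \underline w_i+l$.

If a solution exists, we call $c$ *supported*, and the procedure returns a solution.

Conditions (S1) and (S0) are the cases $y=1$ and $y=0$ of the binary variable attached to $a_i$ in the mixed integer program of [7, Algorithm 2]. That program also minimizes the sum of the binary variables for the chosen $\tilde c$. Our proof works for any feasible solution.

We have corrected one misprint. The upper bound in constraint (5) of that program is printed as $(\underline w_i+l)y+(o^{\tilde c}_i+l)y$, which makes $y=0$ infeasible. The first factor $y$ should be $1-y$, as it is in the corresponding constraint of [7, Algorithm 4].

### 4.3. Computing strategies and the stopping criterion

Suppose that every hypercube of $C$ is supported. Given $\tilde v\in W$, the procedure ConstructAutomaton takes a hypercube $c\in C$ containing $\tilde v$ as the initial state. For each player $i$, it adds a punishment state $c^i\in C$ with $o^{c^i}_i=\underline w_i$. It then processes each state $q$ once. It obtains $(\alpha,w')$ from CubeSupported applied to $q$, sets $f(q)=\alpha$, and defines the transitions as follows, adding new states as they appear.

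- If every $a_j$ is in the support of $\alpha_j$, then $\tau(q,a)$ is a hypercube of $C$ containing $(w'_j(a_j))_{j\in N}$. By (S1), $\tilde c$ is such a hypercube.
- If player $i$ alone plays outside the support, then $\tau(q,a)=c^i$.
- Otherwise, $\tau(q,a)=q$. This case is left open in [7], and the choice is immaterial.

Let $\sigma^c$ be the strategy profile of the automaton started at $c$, and put

$$v_i(c)=u_i(\sigma^c),\qquad g_i(c)=\sup_{\sigma_i'}u_i(\sigma_i',\sigma^c_{-i}).$$

Decisions and transitions do not depend on the initial state. Consequently, the restriction of $\sigma^c$ to any subgame is $\sigma^q$ for some $q\in C$.

The procedure CubeCompleted accepts $c$ when two conditions hold:

- **(T1)** $\sigma^c$ is a subgame-perfect $\epsilon$-equilibrium;
- **(T2)** $|x_i-v_i(c)|\le\epsilon$ for all $i$ and all $x\in c$.

The test printed in [7, Section 5.3] imposes (T2) only at $x=o^c$. We call this weaker condition **(T2°)**. The problem formulated in [8, Section 2.5] and the theorem of [7] both concern every point of $W$, and Example 1 below shows that (T2°) is not enough for that purpose.

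Each call to CubeSupported or CubeCompleted is a finite problem, which we take to be solved exactly. For rational data, this is possible. The first procedure involves finitely many systems of inequalities, which are linear for two players and polynomial, hence decidable [12], in general. The second involves linear equations and finite discounted Markov decision processes [9].

### 4.4. Theoretical analysis of ASPEQ and ConstructAutomaton

The following is Theorem 3 of [7], for the algorithm as specified above.

**Theorem 1** (The main theorem)**.** *Consider any finite stage-game, any $\gamma\in[0,1)$ and any $\epsilon>0$. Run ASPEQ with exact subroutines, the constraints (S0) and (S1), and the tests (T1) and (T2). Then:*

*(i) ASPEQ stops after finitely many steps;*

*(ii) the set $C$ is never empty;*

*(iii) for every $\tilde v$ in the returned set $W$, ConstructAutomaton stops and returns a finite automaton, whose payoff profile $v$ satisfies, for every player $i$:*

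- *(a) $|\tilde v_i-v_i|\le\epsilon$;*
- *(b) $g_i-v_i\le\epsilon$, where $g_i$ is the best payoff that $i$ can obtain by a unilateral deviation. The same holds in every subgame.*

*If the printed test (T2°) is used instead of (T2), all these conclusions hold with $\tilde v$ in (a) replaced by the origin of the initial state.*

The proof uses two lemmas.

**Lemma 1.** *If $\alpha$ is a Nash equilibrium of the stage-game, then every $c\in C$ containing $r(\alpha)$ is supported.*

**Proof.** Use this $\alpha$ and take $\tilde c=c$. For an action $a_i$, put $z=r_i(a_i,\alpha_{-i})$, so that $z\le r_i(\alpha)\le o^c_i+l$.

If $z\ge o^c_i$, set $w'_i(a_i)=z$. Then $w_i(a_i)=z\in c_i$, and (S1) holds.

If $z<o^c_i$, then $z<r_i(\alpha)$, so $\alpha_i(a_i)=0$. Set $w'_i(a_i)=\underline w_i$. Both $z$ and $\underline w_i$ lie in $[0,o^c_i]$. Hence so does their weighted average $w_i(a_i)$, and (S0) holds. □

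**Lemma 2.** *If every hypercube of $C$ is supported, then for every $c\in C$ and every player $i$,*

$$o^c_i-\frac{\gamma l}{1-\gamma}\;\le\; v_i(c)\;\le\; g_i(c)\;\le\; o^c_i+\frac{l}{1-\gamma}. \tag{2}$$

**Proof.** Let player $i$ use an arbitrary strategy, with payoff $u$, while the others follow $\sigma^c$. Let $q^t$ be the state at period $t$, and let $x^t=o^{q^t}_i$. Let $w^t$ and $w'^t$ be the values $w_i(a^t_i)$ and $w'_i(a^t_i)$ in the solution returned for $q^t$.

Given the history and $a_i^t$, the opponents play $f(q^t)_{-i}$. Therefore (1) gives $(1-\gamma)\,\mathbb E\,r_i(a^t)=\mathbb E[w^t-\gamma w'^t]$. Since the $x^t$ are bounded, $\sum_t\gamma^t(x^t-\gamma x^{t+1})=x^0=o^c_i$. Subtracting, we obtain

$$u-o^c_i=\sum_{t\ge0}\gamma^t\,\mathbb E\,\delta^t,\qquad\text{where}\quad \delta^t=(w^t-x^t)-\gamma\,(w'^t-x^{t+1}). \tag{3}$$

The opponents almost surely play inside their supports, so there are two cases.

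- If $a^t_i$ is in the support, then $w^t\in q^t_i$ by (S1), and $w'^t\in q^{t+1}_i$ by the transition rule. Both differences in $\delta^t$ lie in $[0,l]$, so $-\gamma l\le\delta^t\le l$.
- Otherwise, $x^{t+1}=\underline w_i$. Each of (S0) and (S1) implies $w^t\le x^t+l$ and $w'^t\ge\underline w_i$, so $\delta^t\le l$.

Thus $\delta^t\le l$ for every strategy, and (3) gives the upper bound. If player $i$ follows $\sigma^c_i$, only the first case occurs, and (3) gives the lower bound. The middle inequality holds by the definition of $g_i(c)$. □

**Proof of Theorem 1.** (ii) The initial hypercube contains the payoff profile of a stage-game equilibrium. Splitting preserves $W$, and by Lemma 1 no hypercube containing this point is ever withdrawn.

(i) In an iteration with no withdrawal, every hypercube of $C$ is supported. ConstructAutomaton then stops, since it processes at most $|C|$ states, each once. By Lemma 2, for every $q\in C$, the numbers $v_i(q)$ and $g_i(q)$ and the whole side $q_i$ lie in one interval of length $(1+\gamma)l/(1-\gamma)$. Hence all hypercubes pass (T1) and (T2), and so also (T2°), as soon as

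$$l\le\frac{1-\gamma}{1+\gamma}\,\epsilon. \tag{4}$$

Each split halves $l$, so there are only finitely many splits. Only finitely many hypercubes are therefore ever created. Every iteration that neither splits nor returns withdraws one of them, so ASPEQ stops.

(iii) The last iteration has no withdrawal, so ConstructAutomaton stops, as in (i). Its automaton implements $\sigma^c$ for a hypercube $c\ni\tilde v$ that passed the tests. Now (T1) gives (b), and (T2) gives (a). Under the printed test, (T2°) gives (a) with $o^c$ in place of $\tilde v$. □

The proof also shows that the printed test yields (a) for all $\tilde v\in W$ whenever the final side length satisfies (4). However, that test may stop the algorithm earlier, and the inequality $\tilde v_i-v_i\le\epsilon$ asserted in [7] can then fail.

**Example 1.** Two players each choose $L$ or $R$. A player receives 2 if the opponent chooses $L$, and 1 if the opponent chooses $R$. Take any $\gamma\in[0,1)$ and $\epsilon<1$. The initial hypercube is $[1,2]^2$, with $o^c=\underline w=(1,1)$.

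By (1), an action can satisfy (S0) only if the opponent plays $R$ with probability one. The profile $(R,R)$, with all promises equal to 1, is feasible with a single binary variable equal to 1 for each player. It is therefore the only profile that minimizes the objective of the program.

The resulting automaton plays $(R,R)$ forever. This is an exact SPE with payoff profile $o^c$, so (T1) and (T2°) hold, and the printed algorithm returns $W=[1,2]^2$. For $\tilde v=(2,2)$, we obtain $\tilde v_i-v_i=1>\epsilon$.

## 5. Comparison with the earlier proof

Table 1 compares the two arguments. The main saving is that Eq. (3) and the two cases following it replace Lemmas 4 and 5 of [7], that is, Eqs. (7)–(25) of that paper.

**Table 1.** Comparison with the proof in [7].

| | Proof in [7] | Present proof |
|---|---|---|
| Supporting lemmas | Six | Two |
| Payoff from conforming | Inequalities chained around a cycle, then along a path | Eq. (3) |
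| Payoff from deviating | A second graph and further chains of inequalities | Eq. (3) again |
| Deviations examined | One generic graph, with other shapes left to analogy | All strategies at once |
| Stated sufficient side length | $\epsilon(1-\gamma)/2$ | $\epsilon(1-\gamma)/(1+\gamma)$ |

Apart from the solvability of the finite subproblems, the only outside result we use is Nash's theorem, which [7] also uses. Some result of this strength is unavoidable. For $\gamma=0$, Theorem 1 produces an $\epsilon$-equilibrium of the stage-game for every $\epsilon>0$, and Nash's theorem follows by compactness.

## 6. Conclusion and future work

We have proved the main theorem on ASPEQ, with a corrected constraint and stopping test, from two facts. A hypercube containing a stage-game equilibrium payoff is never withdrawn. Moreover, the origins of the hypercubes have one-period errors at most $l$ under any unilateral deviation, and at least $-\gamma l$ under conforming play. For the printed stopping test, the payoff guarantee holds at the origins and can fail elsewhere.

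Like the original theorem, ours does not assert that $W$ contains every SPE payoff profile. It would be interesting to see whether identity (3) gives equally short analyses of the extensions to public correlation, Markov chain games and stochastic games outlined in [7, Section 6].
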